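\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Reg}{\mathcal R_n}

\title{Convexity-Preserving Predict-then-Optimize:\\ A Short Proof of the Minimax Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predict-then-optimize (PtO) methods choose a decision by minimizing a weighted sum of past costs. Hong, Huang, and Li (2026) show that nonnegative, covariate-based weights, which keep this sum convex, incur worst-case expected regret at least of order $n^{-4/(d+4)}$ with $n$ observations and $d$ covariates, however smooth the objective. Their proof controls all $n$ nearest-neighbor distances simultaneously. We prove the same theorem, on the same instances and for every sample size, from the expected number of observations in a single ball. The proof needs no concentration inequality, union bound, ordering of neighbors, or case distinction. As a by-product, we show that one additional instance with a linear cost raises the lower bound to order $n^{-4/(d+8)}$.
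\end{abstract}

\section{Introduction}\label{sec:intro}

Many operational decisions are made by looking back at similar situations. A store manager orders stock after reviewing days with comparable weather and promotions. A hospital sets its staffing after reviewing shifts with comparable workloads \citep{ban}. The decision maker in each case must choose how much each past observation should count.

Write $c(z;x,y)$ for the cost of decision $z$ when the context is $x\in[0,1]^d$ and the outcome is $y$. A \emph{Predict-then-Optimize} (PtO) method attaches a weight to each of $n$ past observations and minimizes the weighted cost. If the cost is convex in $z$ and no weight is negative, this is a convex program. \citet[Theorem~1]{hhl} prove that this convenience has a statistical price. Every rule with nonnegative, covariate-based weights has worst-case expected regret at least $c_0n^{-4/(d+4)}$, even on infinitely smooth problems.

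The intuition behind their theorem is brief: small bias forces the weight to stay near the current context, and small variance forces it to spread over many observations. The proof is considerably longer, because the weights may adapt to the random positions of the data. We therefore ask: \emph{How much must be known about those positions to prove the lower bound?}

Our answer is that one expected count suffices. Scale the weights $w_i\ge0$ to sum to one, and let $N$ be the number of training contexts $X_i$ within distance $r$ of the current context $X$. Bounding the nearby and the distant weight separately gives
\[
1\;\le\;\Big(N\sum_i w_i^2\Big)^{1/2}+\frac1{r^2}\sum_i w_i\|X_i-X\|^2 .
\]
The variance of the method controls the first sum, and its bias on linear and quadratic functions controls the second. Taking expectations at one deterministic radius proves the theorem.

\subsection{Related Literature}\label{sec:lit}

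Weighted formulations of contextual optimization are developed by \citet{bk}, and \citet{bko} study kernel methods whose weights can be negative. The closest work is \citet{hhl}, which contains the only earlier proof of the lower bound that we know. The theorem, the $d+1$ hard instances, and Identities~\eqref{eq:bv} and~\eqref{eq:kor} below are theirs, and we derive the two identities again. They also apply the Cauchy--Schwarz inequality to the weight of the nearest observations. Our contribution is to replace the remainder of their argument, its Steps~3 and~4, by the expectation of one inequality. We do not revisit their upper bounds for kernel ridge regression or for generative methods.

The limits of nonnegative weights are a classical theme in approximation theory and statistics. Testing a positive linear operator on constant, linear, and quadratic functions is the method of \citet{korovkin}. \citet{stone} studies local averaging through the weight placed outside a ball. The rate $n^{-4/(d+4)}$ appears for nonnegative kernels in \citet{epan}. \citet{samworth} finds the same rate for the best nonnegative weighting of nearest neighbors in classification, and shows that negative weights can improve it. These two analyses are asymptotic and concern weights of a prescribed form. Here the weights may depend arbitrarily on the covariates.

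Our tools are also classical. The inequality above is a discrete relative of the inequality of \citet{carlson}, and the split into a ball and its complement is the device used to prove the inequality of \citet{nash}. Our extension to linear costs places a signal just below the noise level, a standard idea in treatment choice; see \citet{ik} for rules based on weighted averages.

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:pto} states the results and compares the two proofs, and Section~\ref{sec:conclusion} closes with an open question. Complete proofs are in the appendix.

\section{Problem Formulation}\label{sec:problem}

We work in the setting of \citet[Section~3.3]{hhl} and write $d\ge1$ for their $d_x$. Contexts lie in $\mathcal X=[0,1]^d$, and outcomes and decisions lie in $\mathcal Y=\mathcal Z=[-R,R]$. An \emph{instance} $(P,c)$ consists of a law $P$ for $(X,Y)$ and a measurable cost $c$. Its conditional objective is
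\[
h(z;x):=\E_P[c(z;X,Y)\mid X=x].
\]
From an i.i.d.\ sample $(X_1,Y_1),\dots,(X_n,Y_n)$, a PtO algorithm computes
\begin{equation}\label{eq:pto}
\hat z_n(x)\in\arg\min_{z\in\mathcal Z}\ \sum_{i=1}^n\omega_{n,i}(x)\,c(z;X_i,Y_i).
\end{equation}
Its expected regret, averaged over the sample and an independent context $X$, is
\[
\Reg(P,c):=\E\Big[h(\hat z_n(X);X)-\min_{z\in\mathcal Z}h(z;X)\Big].
\]
The next two assumptions correspond to Assumptions~5 and~6 of \citet{hhl}.

\begin{assumption}[Smooth Instances]\label{ass:class}
Given an integer $\beta\ge0$ and a constant $\sigma>0$, the class $\mathcal P_\beta$ consists of the instances for which (i) each $h(z;\cdot)$ has continuous, bounded partial derivatives of all orders up to $\beta$; (ii) $X$ has a density on $\mathcal X$ bounded away from zero and infinity; and (iii) $\operatorname{Var}(Y\mid X=x)\ge\sigma^2$ throughout $\mathcal X$.
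\end{assumption}

\begin{assumption}[Nonnegative Covariate-Based Weights]\label{ass:weights}
The weights $\omega_{n,i}(x)$ are nonnegative measurable functions of $(x,X_1,\dots,X_n)$ alone, and their sum is always positive.
\end{assumption}

Assumption~\ref{ass:weights} does not require the weights to be local, symmetric, or decreasing in distance.

\section{Predict-then-Optimize with Nonnegative Weights}\label{sec:pto}

\subsection{Quadratic Costs: The Minimax Lower Bound}

We use the hard instances of \citet{hhl}. Let $x^{(j)}$ be the $j$th coordinate of $x$, let $\|\cdot\|$ be the Euclidean norm, and define
\[
f_0(x):=\tfrac12\|x\|^2,\qquad f_j(x):=x^{(j)}\quad(1\le j\le d),\qquad c_{\rm q}(z;x,y):=\tfrac12z^2-zy .
\]
Under the law $P_j$, the context $X$ is uniform on $\mathcal X$ and $Y=f_j(X)+\varepsilon$. The noise $\varepsilon$ is independent of $X$ and takes the values $\pm\sigma$ with equal probability.

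\begin{theorem}[\citealp{hhl}, Theorem~1]\label{thm:main}
Let $R\ge\max\{1,d/2\}+\sigma$. For every $\beta\ge0$, every $n\ge1$, and every algorithm~\eqref{eq:pto} satisfying Assumption~\ref{ass:weights},
\[
\sup_{(P,c)\in\mathcal P_\beta}\Reg(P,c)\;\ge\;\max_{0\le j\le d}\Reg(P_j,c_{\rm q})\;\ge\;c_0\,n^{-\frac4{d+4}},
\qquad c_0:=\frac1{2\,(\sigma^{-1}+8d+8)^2}.
\]
\end{theorem}

The instances in Theorem~\ref{thm:main} do not depend on $n$, on $\beta$, or on the algorithm. Their cost is strongly convex, $2R$-Lipschitz in $z$, and bounded by $3R^2/2$. All $x$-derivatives of positive order of their objectives are bounded by $R$. The theorem therefore remains true if these requirements are imposed uniformly on $\mathcal P_\beta$. The proof is in Appendix~\ref{app:main}.

\subsection{One Ball Instead of All Scales}\label{sec:compare}

Both proofs rest on a conflict between the variance factor $S=\sum_iw_i^2$ and the spread $V=\sum_iw_i\|X_i-X\|^2$ of the normalized weights. \citet{hhl} establish this conflict sample by sample, by examining the $\lfloor1/(4S)\rfloor$ nearest neighbors. The algorithm determines that number after seeing the covariates, so their proof must rule out clustering at every scale.

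The theorem, however, concerns expected regret, and a bound on expected regret already bounds $\E S$ and $\E V$. We can thus fix the radius in advance. The count $N$ may depend strongly on $S$, but the inequality $\E\sqrt{NS}\le\sqrt{\E N\,\E S}$ holds under any dependence. Table~\ref{tab:compare} lists what this removes.

\begin{table}[ht]
\centering\small
\caption{The two proofs after the common Identities~\eqref{eq:bv} and~\eqref{eq:kor}.}\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\toprule
Ingredient & \citet{hhl} & Appendix~\ref{app:main}\\
\midrule
Geometry & $n$ radii and ordered neighbors & one fixed radius\\
Control of the sample & $n$ Chernoff bounds and a union bound & one expected count\\
Cases & good or bad sample; $S\le1/8$ or $S>1/8$ & none\\
Final step & minimize over $S$, integrate over good samples & substitute the radius\\
\bottomrule
\end{tabular}
\end{table}

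\begin{remark}[Fixed Contexts and General Covariates]
The proof applies without change when $X$ is replaced by any fixed $x\in\mathcal X$, so the lower bound also holds at each context. Moreover, the law of the training contexts enters only through the estimate $\E N\le n(2r)^d$. They may therefore be arbitrarily dependent, provided that each has a density at most $p_{\max}$ and that the test context and the i.i.d.\ noises remain independent of them. One then replaces $\sigma^{-1}$ by $\sqrt{p_{\max}}/\sigma$ in $c_0$.
\end{remark}

\subsection{Linear Costs: A Sharper Exponent}

\citet{hhl} suggest that a richer family of instances might strengthen their bound. The same inequality confirms this. Let $c_{\rm l}(z;x,y):=-zy$, and let $Q_n$ be the law under which $X$ is uniform and
\[
Y=\delta_n+\varepsilon,\qquad \delta_n:=\tfrac18\,\sigma\,n^{-4/(d+8)} .
\]

\begin{proposition}\label{prop:sharp}
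Let $R\ge\max\{1,d/2\}+2\sigma$. For every $\beta\ge0$, every $n\ge1$, and every algorithm~\eqref{eq:pto} satisfying Assumption~\ref{ass:weights},
\[
\sup_{(P,c)\in\mathcal P_\beta}\Reg(P,c)\;\ge\;\max\Big\{\Reg(Q_n,c_{\rm l}),\ \max_{0\le j\le d}\Reg(P_j,c_{\rm q})\Big\}\;\ge\;c_1\,n^{-\frac4{d+8}},
\]
where $c_1:=\min\{1/(2048(d+1)^2),\ 3R\sigma/256\}$.
\end{proposition}

The gain arises because, under a linear cost, the regret due to noise can be of the order of its standard deviation rather than its variance. The added instance has a convex cost and obeys the same uniform bounds as the others. It varies with $n$ and is not strongly convex, however, so Proposition~\ref{prop:sharp} does not contain the statement about $d+1$ fixed instances in Theorem~\ref{thm:main}. The proof is in Appendix~\ref{app:sharp}.

The new exponent matters for the comparison with signed weights. For kernel ridge regression with Mat\'ern parameter $\nu$, \citet[Proposition~1]{hhl} obtain the regret exponent $\nu/(2\nu+d)$. This can exceed $4/(d+4)$ only when $d\ge5$. It exceeds $4/(d+8)$ in every dimension once $\nu>4$.

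\section{Conclusion}\label{sec:conclusion}

The lower bound for convexity-preserving PtO comes from the fact that normalized weights must add up to one. A method with regret much smaller than $n^{-4/(d+4)}$ could afford little weight inside a ball of radius of order $n^{-1/(d+4)}$, because of variance. It could afford little weight outside that ball, because of bias. Making this precise requires only the expected number of observations in the ball.

The best possible exponent for nonnegative weights remains open. In particular, we do not know whether $4/(d+8)$ is optimal over uniformly smooth problems with general convex Lipschitz costs.

\appendix
\section*{Appendix}
\section{Proofs in Section~\ref{sec:pto}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Under $P_j$, the context is uniform, $|Y|\le R$, the conditional variance is $\sigma^2$, and $h(z;x)=\frac12z^2-zf_j(x)$ is a polynomial. Hence $(P_j,c_{\rm q})\in\mathcal P_\beta$ for every $\beta$. Define $\rho\ge0$ by $\rho^2/2=\max_j\Reg(P_j,c_{\rm q})$. Put $w_i:=\omega_{n,i}(X)/\sum_k\omega_{n,k}(X)$ and
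\[
B_j:=\sum_iw_if_j(X_i)-f_j(X),\qquad S:=\sum_iw_i^2,\qquad V:=\sum_iw_i\|X_i-X\|^2 .
\]
These are functions of the contexts alone, whose law is the same in all $d+1$ instances.

\smallskip
\emph{Step 1: The regret controls $S$ and $V$.}
The minimizer in~\eqref{eq:pto} is $\hat z_n(X)=\sum_iw_iY_i\in[-R,R]$. Its regret under $P_j$ is $\frac12(\hat z_n(X)-f_j(X))^2=\frac12(B_j+\sum_iw_i\varepsilon_i)^2$. The noises are centered and independent of each other and of the contexts, so
\begin{equation}\label{eq:bv}
2\,\Reg(P_j,c_{\rm q})=\E B_j^2+\sigma^2\,\E S .
\end{equation}
Thus $\E S\le\rho^2/\sigma^2$, and $\E|B_j|\le\rho$ for every $j$. Expanding the square in $V$ gives
\begin{equation}\label{eq:kor}
V=2B_0-2\sum_{j=1}^dX^{(j)}B_j ,
\end{equation}
and therefore $\E V\le2(d+1)\rho$.

\smallskip
\emph{Step 2: The weights add up to one.}
Fix $r>0$, and let $N$ count the indices $i$ with $\|X_i-X\|\le r$. A ball of radius $r$ fits in a cube of side $2r$, so $\E N\le n(2r)^d$. By the Cauchy--Schwarz inequality, these $N$ indices carry total weight at most $\sqrt{NS}$. Every other index satisfies $w_i\le w_i\|X_i-X\|^2/r^2$, and all terms of $V$ are nonnegative, because $w_i\ge0$. Hence
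\begin{equation}\label{eq:ball}
1\;\le\;\sqrt{NS}+V/r^2 .
\end{equation}
Take expectations, apply the Cauchy--Schwarz inequality again, and set $2r=n^{-1/(d+4)}$:
\[
1\;\le\;\sqrt{\E N\,\E S}+\frac{\E V}{r^2}
\;\le\;\rho\left(\frac{\sqrt{n(2r)^d}}{\sigma}+\frac{2(d+1)}{r^2}\right)
\;=\;\rho\,\big(\sigma^{-1}+8d+8\big)\,n^{\frac2{d+4}} .
\]
Squaring and rearranging gives $\rho^2/2\ge c_0\,n^{-4/(d+4)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

We keep the notation of Appendix~\ref{app:main}. We also use the inequality of \citet{pz}: if $W\ge0$, $0<\E W^2<\infty$, and $0\le\theta\le1$, then $\Prob(W>\theta\,\E W)\ge(1-\theta)^2(\E W)^2/\E W^2$.

\begin{proof}
Under $Q_n$, the context is uniform, $|Y|\le2\sigma\le R$, the conditional variance is $\sigma^2$, and $h(z;x)=-\delta_nz$. Hence $(Q_n,c_{\rm l})\in\mathcal P_\beta$. Write $t:=n^{-4/(d+8)}$. If $\rho\ge\sqrt t/(32(d+1))$, then $\rho^2/2\ge c_1t$ and we are done. Assume the contrary.

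\smallskip
\emph{Step 1: $S$ is often large.}
Set $2r=n^{-1/(d+8)}$. Then $\E N\le t^{-2}$ and $\E V/r^2\le8(d+1)\rho/\sqrt t\le1/4$. By~\eqref{eq:ball}, the nonnegative variable $(t/4)\sqrt N+V/r^2$ is at least one whenever $S<t^2/16$. Therefore
\[
\Prob(S<t^2/16)\;\le\;\frac t4\sqrt{\E N}+\frac{\E V}{r^2}\;\le\;\frac12 .
\]

\smallskip
\emph{Step 2: The noise then reverses the decision.}
Let $\xi:=\sum_iw_i\varepsilon_i$. On the instance $(Q_n,c_{\rm l})$, the algorithm minimizes $-z(\delta_n+\xi)$. If $\xi<-\delta_n$, it returns $-R$ instead of the optimal decision $R$ and incurs regret $2R\delta_n$.

Given the contexts, $\xi$ is symmetric, with second moment $\sigma^2S$ and fourth moment $\sigma^4(3S^2-2\sum_iw_i^4)\le3\sigma^4S^2$. When $S\ge t^2/16$, we have $\delta_n^2\le\sigma^2S/4$. On that event, the Paley--Zygmund inequality with $W=\xi^2$ and $\theta=1/4$ gives
\[
\Prob(\xi<-\delta_n\mid X,X_1,\dots,X_n)\;\ge\;\frac12\cdot\frac{(3/4)^2}{3}\;=\;\frac3{32}.
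\]
Together with Step~1, this yields $\Reg(Q_n,c_{\rm l})\ge2R\delta_n\cdot\frac3{32}\cdot\frac12=\frac{3R\sigma}{256}\,t\ge c_1t$.
\end{proof}

\end{document}
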